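# PRESCRIBING THE MINIMUM VALUE FUNCTION IN PROBLEMS OF LAGRANGE WITH TWO OR MORE STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The minimum value in a problem of Lagrange is a function of the two endpoints. We ask which functions arise in this way when the state space is $R^n$, $n\ge2$, and the Lagrangian is convex in the velocity and may depend on time.

Every function of class $C^s$, $s>2n/(n+1)$, on the product of a cube with itself arises from a Lagrangian that differs from the square of the speed by a bounded Hölder continuous function. For $s<2n/(n+1)$ this is false. Every Lipschitz function on such a product arises from a continuous Lagrangian of quadratic growth, and no weaker modulus of continuity suffices. If the value $+\infty$ is allowed, superlinear Lagrangians produce exactly the proper lower semicontinuous functions that grow superlinearly in the distance between the endpoints. An application is made to Hamilton–Jacobi equations on the torus.

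## 1. The problem and the main results

Let $F(x,y)$ be the infimum of

$$\int_0^1L(t,z(t),\dot z(t))\,dt\tag{1.1}$$

over the absolutely continuous arcs in $R^n$ with $z(0)=x$ and $z(1)=y$. Rockafellar [13] deduced, from very weak assumptions on $L$, the existence of optimal arcs and the lower semicontinuity and growth of $F$. We study the converse: a function $f$ is given, and we seek $L$, on the same state space, with $F=f$. This amounts to asking whether minimum value functions have further properties in common.

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $Q=[-1,1]^n$. A *Nagumo function* is a finite, nondecreasing, convex function $\theta$ on $[0,\infty)$ with $\theta(r)/r\to\infty$. A function $L:[0,1]\times R^n\times R^n\to(-\infty,+\infty]$ is *admissible* if

- it is lower semicontinuous in $(z,v)$, convex in $v$, and measurable for the product of the Lebesgue sets in $t$ and the Borel sets in $(z,v)$;
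- $L(t,z,v)\ge\theta(|v|)$ for some Nagumo function $\theta$;
- the integral (1.1) is finite for some arc.

For such $L$ the infimum is attained and $F$ is lower semicontinuous [13, Theorems 2 and 4]; see also Olech [12].

When $n=1$ there is a further property. If $x<x'$ and $y>y'$, arcs from $x$ to $y$ and from $x'$ to $y'$ must meet, and exchanging their tails gives

$$F(x,y')+F(x',y)\le F(x,y)+F(x',y').\tag{1.2}$$

This excludes even $f(x,y)=xy$. **From now on $n\ge2$.** Put

$$s_n=\frac{2n}{n+1}.$$

For $1<s\le2$, a function is of class $C^s$ if its gradient is Hölder continuous with exponent $s-1$. In the plane, $s_n$ corresponds to $C^{1,1/3}$.

**Theorem 1.** (a) *Let $f\in C^s(Q\times Q)$, where $s_n<s\le2$. There is an admissible $L$ such that $F=f$ on $Q\times Q$ and $L-\|v\|^2$ is bounded and Hölder continuous in $(t,z,v)$. The pairs in $Q\times Q$ are joined by optimal arcs with a common Lipschitz constant.*

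(b) *There is a function $f$, belonging to $C^s(Q\times Q)$ for every $s<s_n$, that is not the restriction of $F$ for any admissible $L$ satisfying either of the following conditions:*

(I) *$L-\|v\|^2$ is bounded;*

(II) *$L$ is bounded on bounded sets, and the pairs in $Q\times Q$ are joined by optimal arcs with a common Lipschitz constant.*

The threshold drops if one asks only for quadratic growth.

**Theorem 2.** (a) *Let $f$ be Lipschitz on $Q\times Q$. There is a continuous admissible $L$ such that $F=f$ on $Q\times Q$ and, for some $C$,*

$$\tfrac12\|v\|^2-C\le L(t,z,v)\le C(1+\|v\|^2).$$

(b) *Let $\omega$ be finite and nondecreasing, with $\omega(0)=0$ and $\omega(\delta)/\delta$ unbounded as $\delta\to0$. No admissible $L$ that is bounded on bounded sets has $F(x,y)=\omega(|x-y|)$ on $Q\times Q$.*

For extended-real-valued Lagrangians the answer is global.

**Theorem 3.** *A function $f:R^n\times R^n\to(-\infty,+\infty]$ is the minimum value function of an admissible Lagrangian if and only if it is lower semicontinuous, is not identically $+\infty$, and satisfies $f(x,y)\ge\theta(|y-x|)$ for some Nagumo function $\theta$.*

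Thus, under a Nagumo condition, semicontinuity and growth are all that can be said of $F$. Theorems 1(b) and 2(a) together show that the minimum values alone can force irregular behavior of the arcs. Some $C^1$ function is realized by a continuous Lagrangian of quadratic growth, although no locally bounded admissible realization of it has uniformly Lipschitz optimal arcs.

The closest earlier results that we know concern smooth Lagrangians with $L_{vv}>0$. For these, $x$ and $\partial_xF(x,y)$ determine $y$ along regular extremals, so a twist condition on $f$ is unavoidable. Moser [10] realized smooth twist maps when $n=1$. Bialy and Polterovich [4] extended this to higher dimensions when $\partial_x\partial_yf$ is symmetric and negative definite; see Golé [7]. The smooth nonsymmetric case was recorded as open by Arnaud [2], and we do not address it. In a related setting, Burago and Ivanov [5] realized small smooth perturbations of the boundary distance function of a simple Finsler metric. Our theorems need no twist, symmetry or smallness. In return, the Lagrangians are not asserted to be differentiable or strictly convex in $v$. The case $s=s_n$ of Theorem 1 is left undecided.

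Several ideas in the proofs come from elsewhere. Alberti, Bianchini and Crippa [1] constructed $C^{1,\alpha}$ maps $R^{n+1}\to R^n$ with branching level sets. Lemma 3 is a variant in which the branches are graphs of Lipschitz arcs with prescribed ends. The use of fixed auxiliary maps to decompose an arbitrary function is in the spirit of Kolmogorov [9]. The proof of Theorem 1(b) is a continuous version of Nechiporuk's lower bound for rectifier networks [11], as extended by Mehlhorn and Pippenger; see [8]. Theorem 2(a) uses optimal arcs of unbounded speed, a phenomenon studied by Ball and Mizel [3] and by Clarke and Vinter [6].

The exponent $s_n$ reflects a count that underlies both halves of Theorem 1. At scale $\delta$, a $C^s$ function of $2n$ variables has about $\delta^{-2n}$ independent oscillations of size $\delta^s$. Each needs its own region of diameter about $\delta^s$ in $(t,z)$-space, where there is room for about $\delta^{-s(n+1)}$ such regions.

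## 2. Preliminary constructions

A *homothety* is a map $z\mapsto c+rz$ with *ratio* $r>0$, and a *cube* is a homothetic image of $Q$. A *system of tracks* is a family of arcs that have a common Lipschitz constant, lie in a compact subset of $\operatorname{int}2Q$, and are at rest on a common neighborhood of the ends of the time interval. Two elementary facts will be used repeatedly.

(M) *Two finite families of disjoint cubes in $\operatorname{int}2Q$, with the same index set, are joined by a smooth path of such families, constant near its ends.* Shrink the cubes, move their centers, and expand them again. The centers can be kept distinct because collisions have codimension $n\ge2$.

(E) *A map on a compact subset of $R^{1+n}$ that agrees near each point with a $C^{1,\alpha}$ map, $0<\alpha\le1$, has a compactly supported $C^{1,\alpha}$ extension.* Use a partition of unity.

Call a finite family of homotheties $C_j$ a *configuration* if the cubes $C_j(4Q)$ are disjoint and lie in $\operatorname{int}2Q$.

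**Lemma 1.** *Let $(C_j)$ be a configuration with $M$ members, and let $\rho=M^{-1/(n+1)}/60$. There are configurations $(C_j(t))$, smooth in $t\in R$ and equal to $(C_j)$ outside a compact subset of $(\frac13,\frac23)$, and there are intervals $[t_j-\rho,t_j+2\rho]\subset(\frac13,\frac23)$, such that $C_j(t)$ is constant with ratio $\rho$ on the $j$th interval.*

**Proof.** Let $k=\lceil M^{1/(n+1)}\rceil$, so that $\rho\le1/(30k)$. Divide the indices into $k$ groups of at most $k^n$ members. Divide $[\frac13,\frac23]$ into $2k+1$ equal intervals; each is longer than $3\rho$.

On the $2i$th interval keep the configuration fixed. The members of the $i$th group have ratio $\rho$ and are centered in distinct ones of the $k^n$ equal subcubes of $Q$. The other members are small and placed outside $Q$. On the remaining intervals use (M). ∎

In this situation we write

$$T_j(t,z)=(t_j+\rho t,\ C_j(t_j)z).\tag{2.1}$$

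These are homotheties of $R^{1+n}$, so they preserve the velocities of arcs. The boxes $T_j([-1,2]\times4Q)$ are disjoint and lie in $(\frac13,\frac23)\times\operatorname{int}2Q$. For a word $w=j_1\cdots j_k$ we put $|w|=k$ and $T_w=T_{j_1}\circ\cdots\circ T_{j_k}$. Sums over words include the empty word.

Given an integer $N$, the letters $q,q'$ range over the centers of the $N^n$ equal subcubes $q+Q/N$ of $Q$. The next lemma cuts cubes into such pieces.

**Lemma 2.** *Let $A_i$ and $D_{iq}$ be finitely many homotheties. Suppose that the cubes $A_i(2Q)$ are disjoint subsets of $2Q$, and that the cubes $D_{iq}(Q)$ are disjoint subsets of $\operatorname{int}2Q$. On any time interval there is a system of tracks from $A_i(q+\xi/N)$ to $D_{iq}\xi$, for $\xi\in Q$, and a $C^{1,1}$ map of $(t,z)$ that equals $q+\xi/N$ on the graph of each of them.*

**Proof.** First we cut $[0,N]$ into unit intervals. Let $\sigma(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $\sigma\in C^{1,1}$. For $0\le\lambda\le1$, the function $\sigma_\lambda(u)=(1-\lambda)u+\lambda\sigma(u)$ is a homeomorphism of $[0,1]$, and there

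$$|\partial_\lambda\sigma_\lambda|\le u(1-u)\le\partial_u\sigma_\lambda.$$

Hence $\sigma_\lambda^{-1}(u)$ is $1$-Lipschitz in $\lambda$.

For $k=0,\dots,N-1$ and $u\in[0,1]$, let the point $k+u$ follow $z=k+k\mu+\sigma_\lambda^{-1}(u)$. Starting from $\lambda=\mu=0$, raise $\lambda$ to $1$, then raise $\mu$ to $\frac14$, then lower $\lambda$ to $0$. Do this smoothly, with pauses between the stages. In the three stages the initial point is recovered by

$$(1-\lambda)z+\lambda\sum_{l=0}^{N-1}\sigma(z-l),\qquad\sum_{l=0}^{N-1}\sigma(z-l-l\mu),\qquad k+\sigma_\lambda(z-5k/4),$$

the last formula being used near the $k$th piece. These expressions are locally $C^{1,1}$ in $(t,z)$.

Identify $[0,N]$ with $[-1,1]$, apply this motion in every coordinate, and transfer it by each $A_i$. The pieces stay in $A_i(\frac32Q)$ and end as disjoint translates of the original subcubes. Move them to the cubes $D_{iq}(Q)$ by (M). On each moving cube, $q+\xi/N$ is a smooth function of $(t,z)$. Now apply (E). ∎

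By cutting at all scales we can make several copies of a solid cube.

**Lemma 3.** *Let $\alpha=1/(2n)$, and let $A_1,\dots,A_m$ be homotheties such that the cubes $A_i(2Q)$ are disjoint subsets of $2Q$. There are a system of tracks $\gamma_{ix}$ on $[0,1]$, from $x\in Q$ to $A_ix$, and a compactly supported $C^{1,\alpha}$ map $X:R^{1+n}\to R^n$ such that*

$$X(t,\gamma_{ix}(t))=x\qquad(0\le t\le1).$$

*Moreover $X(0,z)=z$ on $3Q$, and $X$ is independent of $t$ near $t=0$ and near $t=1$.*

**Proof.** Since $\alpha<1/n$, we can choose $N$ so that $\rho=N^{-n/(n+1)}/60$ satisfies $N\rho^{1+\alpha}>1$. Apply Lemma 1 to any configuration $(C_q)$ with $N^n$ members. For $x=q+\xi/N$ and each $i$, define the *outer part* of a track as follows:

- on $[0,\frac13]$ it goes from $x$ to $C_q\xi$, by Lemma 2;
- on $[\frac13,t_q]$ it is $C_q(t)\xi$;
- on $[t_q+\rho,\frac23]$ it is $C_q(t)A_i\xi$;
- on $[\frac23,1]$ it goes from $C_qA_i\xi$ to $A_ix$, by Lemma 2 with time reversed.

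Its graph has a gap between $T_q(0,\xi)$ and $T_q(1,A_i\xi)$.

Let $B=[0,1]\times2Q$. Take a smooth compactly supported $X_0$, independent of $t$ near $0$ and near $1$, with $X_0(0,z)=z$ on $3Q$ and $X_0(1,z)=A_i^{-1}z$ on $A_i(Q)$. Prescribe

$$X_1=x\ \text{ on the outer parts},\qquad X_1=q+N^{-1}X_0\circ T_q^{-1}\ \text{ on }T_qB.$$

The outer parts meet $T_qB$ only at the ends of their gaps, and near these ends the second formula also holds on the outer parts. By (E), $X_1$ has a $C^{1,1}$ extension. The difference $U=X_1-X_0$ vanishes on the portion of the prescribed set near $\partial B$. Multiplying it by a cutoff, we may assume that it is supported in $\operatorname{int}B$.

Put

$$X=X_0+\sum_wN^{-|w|}\,U\circ T_w^{-1}.$$

The terms with $|w|=k$ have disjoint supports, and their sum has $C^{1,\alpha}$ norm $O((N\rho^{1+\alpha})^{-k})$. Thus $X\in C^{1,\alpha}$. We have $X=X_0$ near $\partial B$ and outside $B$, and $X=X_1$ on the outer parts. Also

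$$X=q+N^{-1}X\circ T_q^{-1}\quad\text{on }T_qB.\tag{2.2}$$

Given $x_0=x$, write successively $x_{k-1}=q_k+x_k/N$ with $x_k\in Q$. Insert in the gap of the outer part for $(i,x_0)$ the $T_{q_1}$-image of the outer part for $(i,x_1)$. Insert in the new gap the $T_{q_1q_2}$-image of the outer part for $(i,x_2)$, and continue. The speed bound is unchanged at each step, and both ends of the gaps converge to the single point of $\bigcap_kT_{q_1\cdots q_k}B$. The result is a Lipschitz arc $\gamma_{ix}$. By (2.2), induction and continuity, $X=x$ on its graph. ∎

The last lemma is an approximate form of (1.2).

**Lemma 4.** *Let $L$ be admissible and satisfy* (I) *or* (II). *There are uniformly bounded optimal arcs $\gamma_{xy}$, for $x,y\in Q$, and a constant $C$ with the following properties for $0<r\le\frac14$. On an interval of length $2r$, each arc moves at most $Cr\log(1/r)$. If the graphs of $\gamma_{xy}$ and $\gamma_{x'y'}$ come within distance $2r$, then*

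$$F(x,y')+F(x',y)\le F(x,y)+F(x',y')+Cr\log^2(1/r).\tag{2.3}$$

**Proof.** Assume (I), and let $v_I$ be the mean velocity of an optimal arc $\gamma$ on an interval $I$. Comparison with the chord gives

$$\int_I\|\dot\gamma-v_I\|^2=\int_I\|\dot\gamma\|^2-|I|\,\|v_I\|^2\le C|I|.$$

Hence $\|v_I-v_J\|\le C$ whenever $I\subset J$ and $|J|\le2|I|$. Starting from $J=[0,1]$, we get $\|v_I\|\le C\log(2/|I|)$. This proves the bounds on the arcs.

For (2.3), take an interval of length $2r$ in $[0,1]$ containing the two times at which the graphs are close. On it, replace the arcs by the two chords that cross from one arc to the other. The chords have speed at most $C\log(1/r)$, and hence cost at most $Cr\log^2(1/r)$. The discarded pieces cost at least $-Cr$, since $L$ is bounded below.

Under (II) the same argument applies, with all positions and speeds bounded. ∎

## 3. A realization theorem and the proofs of Theorems 1, 2 and 3

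For a $C^1$ map $\Psi(t,z)$ we write

$$\dot\Psi(t,z,v)=\partial_t\Psi(t,z)+D_z\Psi(t,z)v.$$

Along an arc this is the derivative of $\Psi(t,z(t))$. It is affine in $v$, so $|\dot\Psi|$ is convex in $v$. Let $P:R^n\to Q$ be coordinatewise truncation.

Fix $s\in(s_n,2]$. Let $\mathcal G$ be the class of functions $g$ on $Q\times Q$ with $g(x,0)=g(0,y)=0$ and

$$|g(x,y)-g(x',y)-g(x,y')+g(x',y')|\le\min\{|x-x'|\,|y-y'|^{s-1},\ |x-x'|^{s-1}|y-y'|\}.$$

Such a function satisfies $|g|\le1$ and is $1$-Lipschitz in each variable.

**Theorem 4.** *There are a system of tracks $\gamma_{xy}$ on $[0,1]$, joining all pairs $x,y\in Q$, and a constant $R$ with the following property. For each $g\in\mathcal G$ there is a function $\ell_g(t,z,v)$ on $R^{1+2n}$, convex in $v$ and Hölder continuous on bounded sets, such that:*

(a) *$-R\le\ell_g\le R(1+|v|)$, and $\ell_g=0$ unless $(t,z)\in[-1,2]\times4Q$;*

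(b) *for $t\notin[0,1]$, one has $\ell_g\ge0$ and $\ell_g(t,z,0)=0$;*

(c) *$\int_0^1\ell_g\,dt=g(x,y)$ along $\gamma_{xy}$;*

(d) *$\int_0^1\ell_g\,dt\ge g(Pz(0),Pz(1))$ along every absolutely continuous arc in $3Q$.*

**Proof.** *The tracks.* Because $s>s_n$, we can fix $N$ so large that

$$\rho=N^{-s_n}/60\quad\text{satisfies}\quad\vartheta:=N^{-s}/\rho<1.\tag{3.1}$$

Let $j=(q,q')$ range over the $N^{2n}$ pairs of centers. Choose homotheties $C_j$ such that the cubes $C_j(4NQ)$ are disjoint and lie in $\operatorname{int}2Q$. Lemma 1 gives $C_j(t)$, $t_j$ and $T_j$, with this value of $\rho$.

Apply Lemma 3 on $[0,\frac13]$ with $A_jx=C_j(N(x-q))$. We obtain a map $X$ and tracks from $q+\xi/N$ to $C_j\xi$ along which $X$ is constant. With time reversed, we similarly obtain a map $Y$ and tracks on $[\frac23,1]$ from $C_j\eta$ to $q'+\eta/N$ along which $Y$ is constant. In particular,

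$$X(\tfrac13,C_j\xi)=q+\xi/N,\qquad Y(\tfrac23,C_j\eta)=q'+\eta/N\qquad(\xi,\eta\in Q).\tag{3.2}$$

For each $x,y\in Q$ fix a representation $x=q+\xi/N$, $y=q'+\eta/N$. The outer part of $\gamma_{xy}$ consists of the two tracks just described, together with $C_j(t)\xi$ on $[\frac13,t_j]$ and $C_j(t)\eta$ on $[t_j+\rho,\frac23]$. Fill the gap recursively, as in Lemma 3. Then over $[t_j,t_j+\rho]$ the graph of $\gamma_{xy}$ is the $T_j$-image of the graph of $\gamma_{\xi\eta}$.

Choose $\epsilon\in(0,\rho)$ so that, within distance $\epsilon$ of the times $0,\frac13,\frac23,1$, all tracks and all $C_j(t)$ are at rest. We may also assume that $X$ is independent of $t$ within $\epsilon$ of $0$ and $\frac13$, and that $Y$ is so within $\epsilon$ of $\frac23$ and $1$.

*Decomposition of $g$.* Let $K$ be a common Lipschitz constant on $R^n$ for the maps $\xi\mapsto X(\frac13,C_j\xi)$ and $\eta\mapsto Y(\frac23,C_j\eta)$. Define

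$$\begin{aligned}a_j(\xi)&=g(q+P\xi/N,\,q')+K|\xi-P\xi|,\\ b_j(\eta)&=g(q,\,q'+P\eta/N)-g(q,q')+K|\eta-P\eta|.\end{aligned}$$

These functions are $(1+K)$-Lipschitz and at least $-1$. The equation

$$g(q+\xi/N,\,q'+\eta/N)=a_j(\xi)+b_j(\eta)+N^{-s}g_j(\xi,\eta)\qquad(\xi,\eta\in Q)\tag{3.3}$$

defines a function $g_j$, which again belongs to $\mathcal G$.

*The integrand.* Take smooth functions $\psi,\psi_0:R^n\to[0,1]$. The first equals $1$ on $3Q$ and is supported in $4Q$; the second equals $1$ on $2Q$ and is supported in $3Q$. Put

$$\Xi_j(t,z)=C_j(t)^{-1}z,\qquad\phi=1-\sum_j\psi_0(\Xi_j).$$

For a closed interval $I$, let $\chi_I(t)\ge0$ be a smooth function that equals $1$ on $I$ and vanishes at distance $\epsilon\rho$ or more from $I$. Let $\mu$ be a smooth probability density supported in $(\frac13,\frac13+\rho)$. Put $C_1=\max\mu/(1-\vartheta)$, and define

$$\begin{aligned}k_g={}&\psi(z)\Big\{\chi_{[0,1/3]}|\dot X|+\chi_{[2/3,1]}|\dot Y|+(1+C_1)\chi_{[1/3,2/3]}\big(|\dot\phi|+3\phi\big)\Big\}\\&+(1+2K)\sum_j\psi(\Xi_j)\big(\chi_{[1/3,t_j]}+\chi_{[t_j+\rho,2/3]}\big)|\dot\Xi_j|\\&+\sum_j\psi(\Xi_j)\big\{\mu(t)a_j(\Xi_j)+\mu(1-t)b_j(\Xi_j)\big\}.\end{aligned}\tag{3.4}$$

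The first two lines are nonnegative penalties for leaving the tracks. The third charges the first two terms of (3.3), and it is at least $-\max\mu$.

With $p=(t,z)$, define $\ell_g$ by iterating

$$\ell_g(p,v)=k_g(p,v)+\vartheta\sum_j\ell_{g_j}(T_j^{-1}p,v).\tag{3.5}$$

Explicitly, $\ell_g(p,v)=\sum_w\vartheta^{|w|}k_{g_w}(T_w^{-1}p,v)$, where $g_{jw}=(g_j)_w$. Terms with the same $|w|$ have disjoint supports.

Uniformly in $g$, the function $k_g$ is Lipschitz in $v$ and has $C^{0,\alpha}$ norm $O(1+|v|)$ in $p$. Choose $\beta\in(0,\alpha]$ with $\vartheta\rho^{-\beta}<1$. The series then converges in $C^{0,\beta}$ for bounded $v$. Its sum is convex in $v$ and satisfies (a). Moreover $\ell_g\ge-C_1$, and this remains true if the term containing $\phi$ is omitted from the first summand $k_g$. For $t\notin[0,1]$ only the terms with $\dot X$ and $\dot Y$ in $k_g$ remain, so (b) follows from the choice of $\epsilon$.

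*Proof of* (c). Consider $\gamma_{xy}$, with its data $j,\xi,\eta$. Each of $X$, $Y$, $\Xi_j$ is constant along it on the support of the corresponding time cutoff. For $\Xi_j$ we use here that the inserted copy of $\gamma_{\xi\eta}$ rests for a time $\epsilon\rho$ at both ends. On the support of $\chi_{[1/3,2/3]}$ the track lies in $C_j(t)(2Q)$, so $\phi=0$ and all terms with other indices vanish. Hence $\int k_g=a_j(\xi)+b_j(\eta)$.

In the sum in (3.5) only the $j$th term contributes, and by (b) it does so only on $[t_j,t_j+\rho]$. Since $\vartheta\rho=N^{-s}$, its contribution is $N^{-s}$ times the integral of $\ell_{g_j}$ along $\gamma_{\xi\eta}$. Let $E$ be the supremum of the absolute error in (c), over all $g,x,y$. It is finite by (a), and (3.3) gives $E\le N^{-s}E$. Thus $E=0$.

*Proof of* (d). Let $E$ now be the least nonnegative number such that

$$\int_0^1\ell_g\,dt\ge g(Pz(0),Pz(1))-E\tag{3.6}$$

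for all $g\in\mathcal G$ and all arcs in $3Q$. Then $E\le1+C_1$. We show that (3.6) holds with $N^{-s}E$ in place of $E$.

Suppose first that at some time in $[\frac13,\frac23]$ the arc lies outside all the cubes $C_j(t)(3Q)$. At that time $\phi=1$. The maximum of a function is at most its variation plus its mean, so $\int_{1/3}^{2/3}(|\dot\phi|+3\phi)\ge1$. Therefore $\int\ell_g\ge(1+C_1)-C_1=1$, which suffices.

Otherwise, by continuity and disjointness, there is a single $j$ such that $\zeta(t)=\Xi_j(t,z(t))\in3Q$ throughout $[\frac13,\frac23]$. Put

$$\xi=\zeta(t_j),\quad\eta=\zeta(t_j+\rho),\quad\hat x=q+P\xi/N,\quad\hat y=q'+P\eta/N,\quad V=\int_{1/3}^{t_j}|\dot\zeta|.$$

By (3.2) and the Lipschitz bounds,

$$\int_0^{1/3}|\dot X|\ge|z(0)-\hat x|-K\big(V+|\xi-P\xi|\big),$$

$$\int\mu(t)a_j(\zeta(t))\,dt\ge a_j(P\xi)+K|\xi-P\xi|-(1+K)V.$$

The second line of (3.4) supplies $(1+2K)V$ on $[\frac13,t_j]$. These three contributions total at least $|z(0)-\hat x|+a_j(P\xi)$. In the same way, the three corresponding contributions after time $t_j+\rho$ total at least $|z(1)-\hat y|+b_j(P\eta)$.

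On $[t_j,t_j+\rho]$, the $j$th term of (3.5) contributes at least $N^{-s}(g_j(P\xi,P\eta)-E)$, by (3.6). All remaining contributions are nonnegative. Using (3.3) and the Lipschitz property of $g$, we get

$$\int_0^1\ell_g\ge|z(0)-\hat x|+|z(1)-\hat y|+g(\hat x,\hat y)-N^{-s}E\ge g(Pz(0),Pz(1))-N^{-s}E.$$

Hence $E=0$. ∎

**Proof of Theorem 1(a).** Put $a(x)=f(x,0)$ and $b(y)=f(0,y)-f(0,0)$. Since $f\in C^s$, for large $\lambda$ we have

$$f(x,y)=a(x)+b(y)+\lambda g(x,y),\qquad g\in\mathcal G.\tag{3.7}$$

Extend $a$ and $b$ to compactly supported $C^s$ functions. Let $\Psi(t,z)=tb(z)-(1-t)a(z)$ and

$$\ell=\dot\Psi+\lambda\big(\ell_g+(R+1)|\dot\psi_0|\big).$$

Along any arc from $x\in Q$ to $y\in Q$ we have $\int\dot\Psi=a(x)+b(y)$. If the arc stays in $3Q$, then $\int\ell\ge f(x,y)$ by (d). If it leaves $3Q$, then $\int|\dot\psi_0|\ge1$, and the same inequality follows from (a) and $g\le1$. Equality holds along $\gamma_{xy}$.

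Since $|\ell|\le C(1+|v|)$, we may choose $C'$ so large that

$$L=\max\{\ell,\ \|v\|^2-C'\}\tag{3.8}$$

equals $\ell$ along all the tracks. Then $F=f$ on $Q\times Q$, and the tracks are optimal. The function $L-\|v\|^2$ equals $-C'$ for large $|v|$, so it is bounded and Hölder continuous. ∎

**Proof of Theorem 1(b).** We begin with a standard probabilistic construction. Let $S$ have $m$ elements. There is a set $G\subset S\times S$ with at least $m^{2-2/k}-1$ elements that contains no product of two $k$-element sets. Indeed, select each pair independently with probability $m^{-2/k}$. The expected number of selected products is at most $1$, and we delete one pair from each.

Take disjoint cubes $Q_k\subset Q$ for $k\ge9$. For small $\delta$, let $S_k$ be a grid of mesh $\delta$ in the concentric half of $Q_k$, with at least $c_k\delta^{-n}$ points. Choose $G_k\subset S_k\times S_k$ as above, and put

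$$h=\delta^{s_n(1-2/k)}\le\delta,\qquad r=h/|\log h|^3.$$

Then $\#G_k\cdot r^{n+1}\ge c_k'\delta^{-2n/k}|\log h|^{-3n-3}$. We can therefore fix $\delta=\delta_k\le2^{-k}$ so small that

$$\#G_k\cdot r^{n+1}\ge k^3,\qquad r\log^2(1/r)\le h/k.\tag{3.9}$$

Let $\varphi$ be a smooth function on $R^{2n}$, supported in $\{|\cdot|<\frac12\}$, with $\varphi(0)=1$. Set

$$f_k=h\sum_{e\in(S_k\times S_k)\setminus G_k}\varphi\big((\cdot-e)/\delta\big),\qquad f=\sum_kf_k.$$

The $C^s$ norm of $f_k$ is $O(\delta_k^{\,s_n(1-2/k)-s})$, so $f\in C^s$ for every $s<s_n$. On $S_k\times S_k$, the function $f$ equals $0$ on $G_k$ and $h$ elsewhere.

Suppose that $F=f$ on $Q\times Q$ for some $L$ satisfying (I) or (II). Use the arcs of Lemma 4, and let $k$ be large. For $p\in R^{1+n}$, let $E(p)$ be the set of pairs $e\in G_k$ such that the graph of $\gamma_e$ meets the closed ball of radius $r$ about $p$. Let $I(p)$ and $J(p)$ be the two projections of $E(p)$.

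If $(x,y)$ and $(x',y')$ lie in $E(p)$, then (2.3) and (3.9) give $f(x,y')+f(x',y)<h$. Hence $I(p)\times J(p)\subset G_k$, and one of the two factors has fewer than $k$ elements.

Fix $e\in G_k$. The sets

$$\{t:\#I(t,\gamma_e(t))<k\},\qquad\{t:\#J(t,\gamma_e(t))<k\}$$

thus cover $[0,1]$. They are relatively open, since the graphs are compact and finite in number. The first contains $0$, because an arc passing within $r$ of $(0,\gamma_e(0))$ starts within $r+Cr\log(1/r)<\delta$ of $\gamma_e(0)$. Similarly the second contains $1$. By connectedness the two sets meet. So the graph of $\gamma_e$ contains a point $p_e$ with $\#E(p_e)<k^2$.

A box of side $r$ can contain $p_e$ for fewer than $k^2$ pairs $e$, since all these pairs belong to $E(p_e)$ for any one of them. The points $p_e$ lie in a fixed bounded subset of $R^{1+n}$. Thus $\#G_k\le Ck^2r^{-n-1}$, with $C$ independent of $k$. This contradicts (3.9). ∎

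**Proof of Theorem 2(a).** We work on the interval $[-1,1]$. Adding a constant, assume $f(0,0)=0$. Extend $f$ to a bounded function on $R^{2n}$ that is $K$-Lipschitz in each variable. Write $r=|t|+|z_1|$.

*Step 1. Both endpoints are recorded at time $0$.* Let $j=(q,q')$, with $q,q'\in\{\pm\frac12\}^n$. Choose distinct points $c_j\in Q$ with first coordinate $0$. Put $S_jz=c_j+\rho z$, where $\rho<\frac12$ is so small that the cubes $S_j(5Q)$ are disjoint and lie in $\operatorname{int}2Q$. Define $\beta\in(0,1)$ by $\rho^\beta=\frac12$. In this proof, let $T_j(t,z)=(\rho t,S_jz)$ and $B=[-1,0]\times2Q$.

Lemma 3, applied on $[-1,-\rho]$ with $A_jx=S_j(2(x-q))$, gives tracks from $q+\xi/2$ to $S_j\xi$, for $\xi\in Q$. By (E), there is a $C^{1,\alpha}$ map $X_1$ that equals $q+\xi/2$ on these tracks and $q+\frac12S_j^{-1}z$ on $T_jB$.

Let $X_0(z)$ be smooth, compactly supported, and equal to $z$ on $2Q$. As in Lemma 3, we may assume that the restriction of $U=X_1-X_0$ to $t\le0$ is supported in $(-1,0]\times\operatorname{int}2Q$. For $-1\le t\le0$ put

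$$X=X_0+\sum_w2^{-|w|}\,U\circ T_w^{-1}.$$

The series converges uniformly and is locally finite for $t<0$. The terms with $|w|=k$ have disjoint supports, contained in $\{r\le3\rho^k\}$, and their derivatives are $O(\rho^{k(\beta-1)})$. So $X$ is continuous, is $C^1$ for $t<0$, vanishes for large $|z|$, and satisfies $|DX|\le Cr^{\beta-1}$. Also $X(-1,z)=z$ on $Q$, and $X=q+\frac12X\circ T_j^{-1}$ on $T_jB$. Using $q'$ in place of $q$ and reversing time, construct $Y$ on $[0,1]\times R^n$ in the same way.

Given $x_0=x$ and $y_0=y$ in $Q$, write $x_{k-1}=q_k+x_k/2$ and $y_{k-1}=q_k'+y_k/2$, and let $j_k=(q_k,q_k')$. Concatenate the $T_{j_1\cdots j_{k-1}}$-images of the tracks from $x_{k-1}$ to $S_{j_k}x_k$. This gives an arc, along which $X=x$, that reaches at time $0$ the single point of $\bigcap_kS_{j_1}\cdots S_{j_k}(2Q)$. The corresponding arc with $Y=y$ leaves from the same point.

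We have obtained arcs $\gamma_{xy}$ in $2Q$, with a common Lipschitz constant $R$, whose first coordinates vanish at time $0$. Along them $r\le(1+R)|t|$.

*Step 2. A singular integrand.* Let $f_\epsilon$ be the mollification of $f$ at scale $\epsilon$, with $f_0=f$. The function

$$G(t,x,y)=(1+t)\big(f_{|t|}(x,y)-f_{|t|}(0,0)\big)$$

is Lipschitz on $[-1,0]\times R^{2n}$ and smooth for $t<0$. Put $\Phi(t,z)=G(t,X(t,z),Y(-t,z))$ and

$$\ell_0=\dot\Phi+K|\dot X|\quad(t<0),\qquad\ell_0=K|\dot Y|\quad(t>0).$$

Then $|\ell_0|\le Cr^{\beta-1}(1+|v|)$, and $\ell_0=0$ for large $|z|$.

Consider a continuous arc from $x\in Q$ to $y\in Q$ that is locally absolutely continuous for $t\ne0$. Let $x^*,y^*$ be the values of $X,Y$ at $(0,z(0))$. Then

$$\liminf_{\epsilon\to0}\int_{|t|>\epsilon}\ell_0\,dt\ge f(x^*,y^*)+K|x-x^*|+K|y-y^*|\ge f(x,y).\tag{3.10}$$

Along $\gamma_{xy}$ the limit exists and equals $f(x,y)$.

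*Step 3. The singularity is moved to infinite velocity.* Put $A=R+1+1/\beta$ and

$$h(t,\zeta)=\zeta(t^2+\zeta^2)^{(\beta-1)/2},\qquad u(t,z)=\arctan h(t,z_1+At),$$

with $h(0,0)=0$. The function $u$ is bounded and continuous. Writing $\varrho=(t^2+\zeta^2)^{1/2}$, we have $\beta\varrho^{\beta-1}\le h_\zeta\le\varrho^{\beta-1}$ and $|h_t|\le h_\zeta/\beta$. Thus, for $t\neq0$,

$$\dot u=m\,(v_1+A+h_t/h_\zeta),\qquad m=\frac{h_\zeta}{1+h^2}.$$

Here $0<m\le|t|^{\beta-1}$, and on each bounded set $m\ge cr^{\beta-1}$ for some $c>0$. Consequently $|\ell_0|\le C_0m(1+|v|)$ everywhere. Along the arcs $\gamma_{xy}$ we have $\dot u\ge m\ge c|t|^{\beta-1}$.

Let $\chi(t)$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ at $\pm1$. Put $W(t)=4At\chi(t)e_1$ and

$$\ell_1=\ell_0+\Lambda(\chi\dot u+\dot\chi u),\qquad\ell_2(t,z,v)=\ell_1(t,z-W,v-\dot W).$$

Since $\chi u$ is continuous, and both $\chi u$ and $W$ vanish at $t=\pm1$, the lower bound $f(x,y)$ in (3.10) holds for $\ell_2$. Equality holds along $\gamma_{xy}+W$.

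For $|t|\ge\frac12$ we have $|\ell_2|\le C(1+|v|)$. Now let $0<|t|\le\frac12$, and evaluate $m$ at $(t,z-W)$. If $\Lambda$ is large, then everywhere

$$\ell_2\le m\{C_0(1+4A+|v|)+\Lambda(|v|-2A)\}\le m(C|v|-1).\tag{3.11}$$

Along the arcs $\gamma_{xy}+W$, whose speeds are bounded, we also have for large $\Lambda$

$$\ell_2\ge m\{\Lambda-C_0(1+R)\}\ge|t|^{\beta-1}\|v\|^2.\tag{3.12}$$

Introduce the new time $\tau=t|t|^{1-\beta}$. Let $\nu=dt/d\tau$, so that $\nu\le|t|^{\beta-1}\le2\nu$. The transformed integrand is $\ell_3(\tau,z,v)=\nu\,\ell_2(t,z,v/\nu)$, and the transformed arcs are absolutely continuous. For $0<|t|\le\frac12$, inequality (3.12) gives $\ell_3\ge\|v\|^2$ along these arcs. Since $m\le2\nu$, inequality (3.11) gives, in the same range,

$$\ell_3\le m(C|v|-\nu)\le C^2|v|^2.$$

The first of these bounds also shows that $\ell_3\to-\infty$ as $\tau\to0$, uniformly for bounded $(z,v)$.

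Define

$$L=\max\{\ell_3,\ \|v\|^2-C'\}\quad(\tau\ne0),\qquad L=\|v\|^2-C'\quad(\tau=0).$$

This function is continuous, convex in $v$, and of quadratic growth. For large $C'$ it equals $\ell_3$ almost everywhere along the transformed arcs. Since $L$ is bounded below, its integral along any arc is the limit of its integrals over $|\tau|>\epsilon$. Thus (3.10) and its case of equality give $F=f$ on $Q\times Q$. Finally, $2L(2t-1,z,v/2)$ is the required Lagrangian on $[0,1]$. ∎

**Proof of Theorem 2(b).** Suppose such an $L$ exists. For $x\in Q$ choose an optimal arc $\gamma_x$ from $x$ to $x$; its cost is $0$. Let $T_{xk}$ be the closed set of $t\in[0,\frac12]$ such that

$$|\gamma_x(t+h)-\gamma_x(t)|\le kh\qquad(0\le h\le\tfrac12).$$

As $k\to\infty$ these sets increase to a set of full measure, since $\gamma_x$ is differentiable almost everywhere. Hence, for some $k$, the set of $x$ such that $\sup|\gamma_x|\le k$ and $T_{xk}$ has measure at least $\frac14$ has positive outer measure.

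For every small $\delta$, this set contains at least $c\delta^{-n}$ points at mutual distance at least $\delta$. By averaging, some $t$ belongs to $T_{xk}$ for at least half of them. The corresponding points $\gamma_x(t)$ lie in $kQ$, so two of them satisfy $|\gamma_x(t)-\gamma_{x'}(t)|\le C\delta$.

On $[t,t+\delta]$, replace these two arcs by the crossing chords. Their speeds are at most $k+C$. Since $L$ is locally bounded and bounded below,

$$2\omega(\delta)\le F(x,x')+F(x',x)\le C'\delta,$$

with $C'$ independent of $\delta$. This is a contradiction. ∎

**Proof of Theorem 3.** Necessity follows from the results of [13] quoted in §1 and Jensen's inequality. For sufficiency we may add a constant and assume $\theta\ge0$. We work on the time interval $[0,8]$, which is rescaled at the end.

Let $\Omega$ be the Cantor space of sequences $\xi=(\xi_k)_{k\ge1}$ in $\{0,1\}^n$. Fix an injection $\iota:Z^n\to\{1,2,\dots\}$, and define

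$$\pi(\xi)=\sum_k2^{-k}\xi_k,\qquad c(\xi)=\sum_k3^{-nk}\xi_k,$$

$$\kappa(\xi)=\sum_{l=1}^n3^{1-l}c_l(\xi),\qquad\nu(\xi,d)=3^{-\iota(d)}(1+\kappa(\xi)).$$

The map $\pi$ is onto $[0,1]^n$. The entries of $\xi$ occupy distinct ternary places of $\kappa(\xi)$, so $\kappa$ is injective, with values in $[0,\frac16]$. Hence $\nu$ is injective, with values in $(0,\frac12)$. Its range together with $0$ is compact and totally disconnected.

For $i,j\in Z^n$ and $\xi,\eta\in\Omega$, put $d=j-i$. Consider the polygonal arc with the following vertices at times $0,1,\dots,8$:

$$\begin{aligned}p_0&=i+\pi(\xi),&p_1&=i+c(\xi),\\p_2&=i+\kappa(\xi)e_1,&p_3&=p_2+\nu(\eta,d)e_2,\\p_4&=i+(d_1+\nu(\xi,d))e_1+\nu(\eta,d)e_2,\qquad&p_5&=j+\nu(\xi,d)e_1+3\kappa(\eta)e_2,\\p_6&=j+3\kappa(\eta)e_2,&p_7&=j+c(\eta),\\p_8&=j+\pi(\eta).\end{aligned}$$

Every pair $(x,y)$ occurs as $(p_0,p_8)$. We claim that the position at time $t$ determines $(i,\xi)$ if $0<t\le2$, all of $(i,j,\xi,\eta)$ if $2<t<6$, and $(j,\eta)$ if $6\le t<8$.

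For $0<t\le3$ the position lies in $i+[0,1)^n$, which determines $i$. On the first leg, each weight $(1-t)2^{-k}+t3^{-nk}$ exceeds the sum of the later ones, so $\xi$ is determined. On the second leg, $\sum_l3^{1-l}(z_l-i_l)=\kappa(\xi)$. On the third, $z_1$ gives $\xi$ and $z_2$ gives $(\eta,d)$. On the fourth, the fractional part of $z_2$ gives $(\eta,d)$. Then $z-(t-3)d_1e_1$ has integer part $i$, and the fractional part of its first coordinate increases strictly with $\kappa(\xi)$. On the fifth, the fractional part of $z_1$ gives $(\xi,d)$, and the other data are recovered in the same way. The last three legs are treated like the first three. This proves the claim.

For nonintegral $t$, put $L(t,z,v)=+\infty$ unless $(z,v)$ is the position and velocity at time $t$ of one of these polygons. In that case put

$$L=\tfrac14f(p_0,p_8)\quad\text{if }2<t<6,\qquad L=0\quad\text{otherwise}.$$

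By the claim, $L$ is well defined and is finite for at most one $v$ at each $(t,z)$. It is therefore convex in $v$. The speed is at most $|p_8-p_0|+2$ on the four middle legs and at most $1$ on the others. Hence

$$L\ge\tfrac14\big\{\theta((|v|-2)_+)-\theta(0)\big\}.$$

At integral times define $L$ to be this lower bound.

On the middle legs, bounds on $L$ and $z$ leave only finitely many choices of $i$ and $j$. On the other legs, a bound on $z$ leaves finitely many choices of the relevant integer vector. Since $\Omega$ is compact and $f$ is lower semicontinuous, $L$ is lower semicontinuous in $(t,z,v)$ on each open leg. In particular it is Borel measurable.

It remains to show that an arc of finite cost is one of the polygons. Consider a closed subinterval of an open leg. On legs 1, 2, 7 and 8, the graph of the arc lies in the union of a family of disjoint segments, continuously parametrized by a compact totally disconnected set. This union is homeomorphic to the product of the parameter set with the interval. The graph is connected, so it is a single segment.

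On legs 3 and 6 the same argument applies after we adjoin the segments with $\nu=0$. These are disjoint from the original segments, so the arc is not one of them. On leg 4 we have $\dot z_2=0$ almost everywhere, and on leg 5 we have $\dot z_1=0$. In either case $d$ is fixed, and the argument applies again.

By the claim, the data on successive legs agree at times $1,\dots,7$. The arc is thus a single polygon, and its cost is $f(p_0,p_8)$. Therefore $F=f$. ∎

## 4. Application to Hamilton–Jacobi equations

Let $\mathbb T=R^n/Z^n$. A continuous function $f$ on $\mathbb T\times\mathbb T$ defines the min-plus linear operator

$$(\mathcal T_fu)(y)=\min_{x\in\mathbb T}\{u(x)+f(x,y)\}.$$

Such operators are the subject of discrete weak KAM theory [14]. When $f$ is the minimum value function of $L$, the operator $\mathcal T_f$ is the time-one Lax–Oleinik operator of

$$\partial_tu+H(t,z,D_zu)=0,\qquad H(t,z,p)=\sup_v\{p\cdot v-L(t,z,v)\}.\tag{4.1}$$

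For $n\ge2$, every sufficiently smooth kernel is of this kind.

**Theorem 5.** *Let $f\in C^s(\mathbb T\times\mathbb T)$, where $s_n<s\le2$. There is a Lagrangian $L$ on $[0,1]\times\mathbb T\times R^n$, convex in $v$ and with $L-\|v\|^2$ bounded and Hölder continuous, whose minimum value function is $f$. Thus $\mathcal T_f$ is the time-one Lax–Oleinik operator of an equation* (4.1) *in which $H$ is convex in $p$, and $H-\|p\|^2/4$ is bounded and is Hölder continuous in $(t,z)$ uniformly in $p$.*

**Proof.** As in the proof of Theorem 1(a), it suffices to realize $f$ by an integrand of linear growth, convex in $v$ and locally Hölder continuous, with uniformly Lipschitz optimal arcs. We then apply (3.8). We may therefore take the period to be $10$ and the time interval to be $[-2,3]$.

The terms $a(x)+b(y)$ in (3.7) are again supplied by a total derivative. So we may assume that $g(x,y)=f(5x,5y)$ belongs to $\mathcal G$. Then $f$ is $\frac15$-Lipschitz in each variable on $\mathbb T$. We use $5Q$ as a fundamental domain, and regard $\ell_g$ and $\psi_0$ as defined on the torus.

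Choose a smooth function $r(t)$ with $1\le r<5$ on $(-2,3)$ and $r=1$ on $[-1,2]$. Near each end of the time interval let $r=5-\tau^2$, where $\tau$ is the distance to that end. The formula

$$Z(t,z)=5P(z/r(t))$$

defines a Lipschitz map into $\mathbb T$, which is the identity at both ends of the time interval.

Define a vector field $w$ by $w_l=\dot rz_l/r$ where $|z_l|\le r$, interpolating affinely in $z_l$ on the remaining arc of the circle. Near the ends of the time interval, $|w|=O(\tau)$ and the local Lipschitz constant of $w$ is $O(1/\tau)$. Hence $w$ is Hölder continuous with exponent $\frac12$. Since $Z_l$ is constant modulo $10$ where $|z_l|\ge r$, every absolutely continuous arc satisfies

$$\Big|\frac d{dt}Z(t,z(t))\Big|\le5\,|\dot z-w|\quad\text{a.e.}\tag{4.2}$$

Let $\chi_1(t)\ge0$ be a smooth function that equals $1$ outside $(0,1)$ and vanishes on $[\epsilon,1-\epsilon]$, with $\epsilon$ as in the proof of Theorem 4. Let $\chi_2(t)\ge0$ be a smooth function that equals $1$ on $[0,1]$ and is supported in $[-1,2]$. Put

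$$\ell=\ell_g+\chi_1|v-w|+(R+1)\chi_2\big(|\dot\psi_0|+1-\psi_0\big).$$

For any arc, let $x^*=Z(0,z(0))$ and $y^*=Z(1,z(1))$. If the arc stays in $3Q$ during $[0,1]$, Theorem 4(d) gives $\int_0^1\ell\ge f(x^*,y^*)$. If it does not, the last term and Theorem 4(a) give $\int_0^1\ell\ge1\ge f(x^*,y^*)$. By (4.2) and Theorem 4(b),

$$\int_{-2}^3\ell\ge\tfrac15\operatorname{dist}(z(-2),x^*)+f(x^*,y^*)+\tfrac15\operatorname{dist}(y^*,z(3))\ge f(z(-2),z(3)).$$

For $x,y\in Q$, equality holds along the arc from $5x$ to $5y$ that equals $r(t)x$ on $[-2,0]$, $\gamma_{xy}$ on $[0,1]$, and $r(t)y$ on $[1,3]$. These arcs are uniformly Lipschitz. The assertions about $H$ follow from those about $L$ by taking the supremum in (4.1). ∎
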